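# The Cost of Choosing a Model: Additive Fees in Contextual Bandits with Paid Observations and an Oblivious Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much information a contextual bandit learner must buy when it has many candidate policy classes. Every observation has the same price $c$, contexts and actions are finite, and the adversary is oblivious. The *fee* of a class is the least regret against an incumbent action that a learner must accept in order to compete with the class as well, up to a given handicap.

We prove a direct-sum theorem for arbitrary classes with separate actions and contexts. When the handicaps exceed both $\sqrt T$ and the total fee, the fee of the collection is the sum of the individual fees, up to one logarithmic factor in fees and handicaps. We then show that fees can collapse. Once the handicap exceeds a class's own regret bound by a polylogarithmic factor, the fee is at most the cost of *estimating* the loss of its best policy, up to logarithms.

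These results determine, up to polylogarithmic factors, the minimax regret of every bounded-depth treeplex with at most $T$ leaves, for $c\le1$. For $K$ vendors, each tuned on $d$ customer segments, the price-dependent term is $(c(K+d))^{1/3}T^{2/3}$. A non-oblivious adversary forces $(cKd)^{1/3}T^{2/3}$. Our learners come from a minimax argument, and we make no claim about their running time.

## 1. Introduction

A contextual bandit learner normally sees the outcome of its decision for free. In many applications it does not: a chatbot's answer has to be rated, and a hospital's service has to be audited. Gong and Zhang (2026) model this by charging for each observed loss and adding the charges to the regret. For action set $\mathcal A$, policy class $\Pi$ and price $c$, they obtain regret

$$O\Big((c|\mathcal A|\ln|\Pi|)^{1/3}T^{2/3}+\sqrt{T\ln|\Pi|}\Big), \tag{1}$$

which is optimal in terms of $|\mathcal A|$ and $|\Pi|$ up to a logarithm. Their underlying questions are when observations are worth their price and how many to buy.

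Bound (1) answers these questions for one unstructured class. In practice there are many candidate models, and most are not worth learning. Suppose that a firm must select one of $K$ vendors, and can configure that vendor in two ways for each of $d$ customer segments. Then (1) scales with $Kd$, the cost of tuning every vendor.

The firm would rather run a cheap check on each vendor and tune only the winner. With adversarial losses it is unclear that this can work. A vendor may perform well only after tuning, the leader may change, and past losses cannot be bought later. We show that it works against an oblivious adversary, as an instance of a general law.

**Contributions.** We assume a uniform price and finite sets of contexts and actions. All upper bounds assume an oblivious adversary.

1. **Direct-Sum Theorem.** For arbitrary policy classes, the cost of competing with all of them is at most the sum of their individual fees (Theorem 2.1). For classes with separate actions and contexts, this sum is also necessary (Theorem 2.2). Both statements lose one logarithmic factor, and both require handicaps above $\sqrt T$ and above the total fee. In this range, the whole trade-off between the regrets to different models reduces to one-model problems.

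2. **Appraisal in Place of Learning.** If the handicap is a polylogarithmic factor above the class's own regret bound, its fee is at most the cost of estimating one number, the loss of its best policy, up to logarithms (Theorem 3.1). This holds for every class.

3. **Minimax Regret and Phase Transition for Treeplexes.** For bounded-depth treeplexes with at most $T$ leaves and $c\le1$, we give an explicit formula for the minimax regret, up to polylogarithmic factors. I.i.d. environments already attain it (Theorem 4.1). We also find the model-selection frontier (Theorem 4.2). The fee can fall by a polynomial factor while the handicap grows only polylogarithmically. Proposition 4.1 shows that obliviousness is necessary.

### 1.1. Related work

**Paid observations.** Label-efficient prediction (Cesa-Bianchi et al., 2005) and bandits with paid observations (Seldin et al., 2014) precede the contextual model of Gong and Zhang (2026). Their bounds depend on the comparator class through its cardinality.

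**Model selection.** General combiners for bandit feedback multiply the regret by a polynomial in the number of models (Agarwal et al., 2017), and some loss is unavoidable (Marinov and Zimmert, 2021). Lattimore (2015) found a frontier that is additive over single arms. Our direct-sum theorem gives additivity over arbitrary classes in the paid model. Protecting one incumbent goes back to Even-Dar et al. (2008), and Lemma A.1 is a sampled version of the algorithm of Sani et al. (2014).

**Estimating before learning.** In stochastic problems, an optimal value can be cheaper to estimate than an optimal policy is to find (Foster et al., 2019; Kong et al., 2020). The closest result is that of Maiti et al. (2026). They identify a good arm in a union of balls by estimating each ball's value and then exploring one ball, with a fixed reward vector. We obtain such a saving for regret on arbitrary sequences. Our estimator is randomized multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015).

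**Oblivious adversaries.** Obliviousness is known to help with limited memory (Peng and Rubinstein, 2023) and with switching regret (Zhang, 2026). We borrow two ideas from these works: a few bad epochs can be passed to a finer time scale, and local gains can pay for more aggressive learning. The vendor example resembles the instances of Ito (2024) and Chase et al. (2025).

**Treeplexes.** Bounds under trajectory feedback scale with the size of the tree (Bai et al., 2022; Fiegel et al., 2023). Under full information, the complexity is the logarithm of the number of policies (Soleymani et al., 2026). A different quantity governs paid observations.

## 2. Paid Observations with Many Models

### 2.1. Oblivious Setting

The context set $\mathcal X$ and action set $\mathcal A$ are finite. In round $t\le T$, the learner sees $x_t$, plays $a_t$ and chooses a set $O_t$ of actions. It pays $c|O_t|$ and sees $\ell_t(a)\in[0,1]$ for $a\in O_t$. Playing an action reveals nothing.

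**Assumption 2.1** (Oblivious Adversary)**.** The sequence $(x_t,\ell_t)_{t\le T}$ is fixed before the first round.

We work with gains $y_t(a)=\frac12-\ell_t(a)$. The learner's *profit* is its total gain minus its spending. The *value* of a policy class $\Pi_g$ is

$$V_g=\max_{\pi\in\Pi_g}\sum_{t=1}^T y_t(\pi(x_t)).$$

Regret against $\Pi_g$ is $V_g$ minus expected profit. This is the regret of Gong and Zhang (2026).

We add an *incumbent* action $0$, which has adversarial losses, the same price, and total gain $Y_0$. If an application has no incumbent, any fixed action can serve.

**Definition 2.1** (Fee)**.** For classes $\Pi_1,\dots,\Pi_M$ and *handicaps* $R_1,\dots,R_M\ge0$, let

$$F(R_1,\dots,R_M)=\min_{\text{learner}}\ \max_{\text{sequence}}\Big(\max\{Y_0,V_1-R_1,\dots,V_M-R_M\}-\mathbb E[\text{profit}]\Big).$$

We write $F_g(R)$ for the fee of $\Pi_g$ alone, and $F_g^{(n)}(R)$ when the horizon is $n$.

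A learner attaining $F$ has regret at most $F$ against the incumbent and at most $R_g+F$ against each $\Pi_g$. In particular, $F_g(0)$ is the minimax regret for $\Pi_g$ together with the incumbent. Fees are non-increasing in the handicaps and vanish when all handicaps are at least $T$.

The benchmark in Definition 2.1 is convex in the losses. By rounding each purchased loss at random to $\{0,1\}$, a learner for binary losses keeps its guarantee on $[0,1]$. Hence $F$ is the value of a finite zero-sum game.

Throughout, $L$ is any integer with $2^L\ge\max\{T,M,2\}$, and $R_*=\min_gR_g$. The letter $C$ denotes absolute constants, and $u_+=\max\{u,0\}$.

### 2.2. Efficient Environments

An *environment* is a finitely supported distribution over sequences. A *trader* is a learner that may also abstain in any round, for gain $0$.

**Definition 2.2.** An environment is *efficient* if no trader has positive expected profit in it. The *hidden surplus* of $\Pi_g$ is

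$$H_g(R)=\sup_{\nu\text{ efficient}}\mathbb E_\nu(V_g-R)_+ .$$

The name follows Grossman and Stiglitz (1980): good policies may exist in an efficient environment, but searching for them does not pay. Our main tool says that these environments are the only obstacles.

**Lemma 2.1** (Duality)**.** We have $H_g(R)\le F_g(R)$. Conversely, if $R_*\ge\sqrt T$, then

$$F(8LR_1,\dots,8LR_M)\le 5L\Big(\sum_gH_g(R_g)+\frac{cT^2}{R_*^2}+2^{-L}\Big).$$

The proof subtracts the gain of a Bayes-optimal learner from every action. The result is efficient, since a profitable trader could be used to improve that learner. This step relies on paid observations: overriding a learner's action does not change what it sees.

### 2.3. Regret Upper Bound

**Theorem 2.1.** Let $\Pi_1,\dots,\Pi_M$ be arbitrary classes, and suppose $R_*\ge\sqrt T$ and $1\le r\le R_*$. Then

$$\sum_gF_g(R_g)\le r\quad\Longrightarrow\quad F(32LR_1,\dots,32LR_M)\le CLr .$$

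### 2.4. Regret Lower Bound

Call the classes *separate* if $\mathcal X=\prod_g\mathcal X_g$, each $\Pi_g$ reads only the $g$-th coordinate, and their action sets $\mathcal A_g$ are disjoint. A converse needs some such condition, since listing one class twice costs nothing.

Let $w_g=\max_x|\{\pi(x):\pi\in\Pi_g\}|$ be the *width* of $\Pi_g$.

**Lemma 2.2.** If the classes are separate and $F(R_1,\dots,R_M)\le r\le R_*$, then

$$\sum_{g:\,R_g\le T/32}\frac{c\,w_gT^2}{R_g^2}\le2048\,r .$$

**Theorem 2.2.** Let $\Pi_1,\dots,\Pi_M$ be arbitrary separate classes, and suppose $R_*\ge\sqrt T$ and $1\le r\le R_*$. Then

$$F(R_1,\dots,R_M)\le r\quad\Longrightarrow\quad\sum_gF_g(32LR_g)\le CLr .$$

Taking equal handicaps gives a formula for unions. Let $R^\circ$ be the least $R\ge\sqrt T$ with $\sum_gF_g(R)\le R$. For separate classes, $\max\{F(0,\dots,0),\sqrt T\}$ is within a factor $O(L)$ of $R^\circ$.

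## 3. Appraisal

We next bound fees by the cost of a pure estimation problem.

**Definition 3.1.** A class has a *$v$-appraiser*, where $v\ge1$, if the following procedure exists for every $p\in(0,1]$. It reads a fixed sequence online, without being told its length $n\le T$. It buys at most $vpn$ observations in expectation. At the end it estimates the value $V$ of the class with $\mathbb E(\hat V-V)^2\le n/p$.

An appraiser plays no actions and need not identify a good policy.

**Theorem 3.1.** Let $\Pi_1,\dots,\Pi_M$ be arbitrary classes, where $\Pi_g$ has a $v_g$-appraiser. Suppose $R_g\ge\sqrt T$ and $F_g^{(n)}(0)\le R_g\sqrt{n/T}$ for all $n\le T$. Then

$$F(CL^4R_1,\dots,CL^4R_M)\le CL^3\Big(1+\sum_g\frac{c\,v_gT^2}{R_g^2}\Big).$$

Thus the regret against $\Pi_g$ involves its own learning cost and the appraisal costs of all classes. It does not involve the sum of their learning costs.

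The proof tests an efficient environment against Algorithm 1. Appraisal is cheap, so a class that stayed valuable over many consecutive windows would make this trader profitable.

---

**Algorithm 1** Trader Triggered by Appraisals

**Input:** an interval split into $m$ windows, a threshold, an integer $j\ge0$

1. Appraise the class on every window.
2. Call a window a *hit* if its appraisal reaches the threshold.
3. Once $j$ hits have occurred, run a fresh minimax learner on each remaining window, with abstention as its incumbent.
4. Abstain in all other rounds.

---

## 4. Treeplex Policy Classes

### 4.1. Setting

A *treeplex* is a rooted tree whose leaves are actions and whose root is not a leaf. Each internal node is a *decision node*, with at least two children, or a *context node*, whose children are decision nodes.

A policy selects one child at every decision node. A context selects one child at every context node. Together they determine a path from the root to a leaf $\pi(x)$. Thus decision nodes form unions of classes, and context nodes form products.

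Define three numbers recursively, with $i$ ranging over children.

| Node | $w$ | $\lambda$ | $D$ |
|---|---|---|---|
| Leaf | $1$ | $1$ | $1$ |
| Context | $\max_iw_i$ | $\sum_i\lambda_i$ | $\sum_iD_i$ |
| Decision | $\sum_iw_i$ | $\max\{w,\max_i\lambda_i\}$ | $\max_iD_i$ |

Here $w$ is the width from Section 2.4. We have $w\le\lambda$, and both $\lambda$ and $D$ are at most the number of leaves. Put

$$\mathfrak B(n)=(c\lambda)^{1/3}n^{2/3}+\sqrt{Dn},\qquad\mathfrak B=\mathfrak B(T).$$

In this section $L=\lceil\log_2T\rceil$.

### 4.2. Algorithm Design

At a context node, the value is a sum over children. Algorithm 2 appraises every child coarsely and a few random children accurately. Its cost therefore does not grow with the number of children.

---

**Algorithm 2** Treeplex Appraiser

**Input:** a node and a parameter $p>0$

1. If $p\ge1$, buy every leaf reachable under each context and return the exact value. If $p<2^{-L}$, return $0$.
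2. **Leaf.** Buy it with probability $p$ in each round. Return the sum of the observed gains divided by $p$.
3. **Decision node.** For each child, take the median of $28L+1$ independent appraisals with parameter $8p$. Return the largest median, clipped to $[-n/2,n/2]$.
4. **Context node.** Put $p'=(6L+1)p$. For each child, on the rounds whose context selects it:
   - take one appraisal with parameter $p'$;
   - independently for $j=1,\dots,L$, with probability $2^{-j}$, take fresh appraisals with parameters $2^jp'$ and $2^{j-1}p'$, and add $2^j$ times their difference (first minus second).

   Return the total over children.

---

**Lemma 4.1.** For a treeplex of depth $h$ with at most $T$ leaves, Algorithm 2 is a $(CL^2)^hw$-appraiser.

### 4.3. Minimax Regret and Phase Transition

**Theorem 4.1.** Let $c\le1$, and consider a treeplex of depth $h$ with at most $T$ leaves. Its minimax regret against an oblivious adversary, with or without an incumbent, satisfies

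$$\frac{\mathfrak B}{60}\le\mathfrak R(T)\le(CL^4)^{h+1}\,\mathfrak B .$$

The lower bound holds already for i.i.d. contexts and losses.

**Theorem 4.2.** Let $c\le1$, and consider separate treeplexes of depth at most $h$ with at most $T$ leaves in total. Let $1\le r\le R_*$ and $\kappa=(CL^4)^{h+2}$.

(a) Suppose $R_g\ge\mathfrak B_g$ for all $g$ and $r\ge\sum_gcw_gT^2/R_g^2$. Then one learner has regret at most $\kappa r$ against the incumbent and at most $\kappa R_g$ against each $\Pi_g$.

(b) Suppose one learner has regret at most $r$ against the incumbent and at most $R_g\le T/32$ against each $\Pi_g$. Then $R_g\ge\mathfrak B_g/60$ for all $g$, and $r\ge\sum_gcw_gT^2/(2048R_g^2)$.

For a single treeplex, these theorems and $\mathfrak B^3\ge c\lambda T^2$ give a phase transition:

$$F(R)\ge\frac{\mathfrak B}{120}\ \text{ for }R\le\frac{\mathfrak B}{120},\qquad F(\kappa\mathfrak B)\le\kappa\max\Big\{1,\frac w\lambda\,\mathfrak B\Big\}.$$

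The ratio $\lambda/w$ can be polynomially large. It equals $d$ for a table with $d$ cells.

The upper bounds persist when leaves share an action or contexts are tied together, since this only restricts the adversary. For example, take $K\ge2$ actions and $M$ partitions of the contexts, with $d_1,\dots,d_M$ cells and $K\sum_gd_g\le T$. By part (a), one learner has regret

$$\tilde O\Big(\big(cK(M+d_g)\big)^{1/3}T^{2/3}+\sqrt{d_gT}\Big)$$

against the best table on partition $g$, for all $g$ simultaneously.

### 4.4. Non-oblivious Adversaries

The vendor class is a decision node over $K\ge2$ context nodes, each over $d$ binary decision nodes. It has $\lambda=2\max\{K,d\}$ and $D=d$. For $c\le1$ and $T\ge2Kd$, Theorem 4.1 gives regret

$$\tilde\Theta\Big(\big(c(K+d)\big)^{1/3}T^{2/3}+\sqrt{dT}\Big).$$

No guarantee that covers non-oblivious adversaries can replace the product $Kd$ by this sum.

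**Proposition 4.1.** Let $0<c\le1$ and $T\ge Kd$. For the vendor class, an adversary that sees the learner's past actions can force regret at least $\frac1{20}(cKd)^{1/3}T^{2/3}$.

## 5. Conclusion

Against an oblivious adversary, separate models contribute additively to the cost of information. Once the learner tolerates somewhat more than a model's own regret, that model contributes no more than its appraisal cost. Both statements hold up to logarithms, in the ranges given above.

Several questions remain open. Our learners solve an exponentially large game. The gap in Theorem 4.1 grows exponentially with depth. Lemma 2.1 uses a uniform price. We also do not know whether a small fee requires a cheap appraiser.

## References

- Agarwal, Luo, Neyshabur and Schapire (2017). Corralling a band of bandit algorithms. COLT.
- Bacchiocchi, Cesari and Colomboni (2026). An efficient minimax-optimal algorithm for adversarial $m$-set bandits. arXiv:2608.12231.
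- Bai, Jin, Mei and Yu (2022). Near-optimal learning of extensive-form games with imperfect information. ICML.
- Cesa-Bianchi, Lugosi and Stoltz (2005). Minimizing regret with label efficient prediction. IEEE Transactions on Information Theory.
- Chase, Ito and Mehalel (2025). A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257.
- Even-Dar, Kearns, Mansour and Wortman (2008). Regret to the best vs. regret to the average. Machine Learning.
- Fiegel, Ménard, Kozuno, Munos, Perchet and Valko (2023). Adapting to game trees in zero-sum imperfect information games. ICML.
- Foster, Krishnamurthy and Luo (2019). Model selection for contextual bandits. NeurIPS.
- Giles (2008). Multilevel Monte Carlo path simulation. Operations Research.
- Gong and Zhang (2026). The cost of information: Phase transitions in contextual bandits with paid observations. ICML.
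- Grossman and Stiglitz (1980). On the impossibility of informationally efficient markets. American Economic Review.
- Ito (2024). On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice. NeurIPS.
- Kong, Valiant and Brunskill (2020). Sublinear optimal policy value estimation in contextual bandits. AISTATS.
- Lattimore (2015). The Pareto regret frontier for bandits. NeurIPS.
- Maiti, Xu and Jamieson (2026). On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663.
- Marinov and Zimmert (2021). The Pareto frontier of model selection for general contextual bandits. NeurIPS.
- Peng and Rubinstein (2023). Near optimal memory-regret tradeoff for online learning. arXiv:2303.01673.
- Rhee and Glynn (2015). Unbiased estimation with square root convergence for SDE models. Operations Research.
- Sani, Neu and Lazaric (2014). Exploiting easy data in online optimization. NeurIPS.
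- Seldin, Bartlett, Crammer and Abbasi-Yadkori (2014). Prediction with limited advice and multiarmed bandits with paid observations. ICML.
- Soleymani, Fan, Ratliff, Jaillet and Farina (2026). Tropical Gaussian anticoncentration: Optimal instance-dependent bounds for online learning in extensive-form games. arXiv:2611.11877.
- Zhang, M. (2026). Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547.

## A. Proofs for Section 2

### A.1. A Two-Action Lemma

**Lemma A.1.** Let $\sqrt T\le R\le T$. Suppose a fixed sequence of actions $b_t$ is revealed online, and put $G=\sum_ty_t(b_t)$. Some learner that plays only $b_t$ or $0$ spends at most $2cT^2/R^2$ in expectation and has expected gain at least

$$\max\{Y_0,G-4LR\}-2\cdot2^{-L}.$$

*Proof.* Put $p=T/R^2$, $\eta=1/(2R)$ and $u_t=y_t(b_t)-y_t(0)$. With probability $p$, buy both actions and set $\hat u_t=u_t/p$. Otherwise set $\hat u_t=0$. Let $W_1=4^{-L}$ and $W_{t+1}=W_t(1+\eta\hat u_t)$. Play $b_t$ with probability $q_t=W_t/(1+W_t)$.

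Since $1+W_{t+1}=(1+W_t)(1+\eta q_t\hat u_t)$,

$$\eta\sum_tq_t\hat u_t\ge\ln\frac{1+W_{T+1}}{1+W_1}\ge(\ln W_{T+1})_+-4^{-L}.$$

We have $|\eta\hat u_t|\le\frac12$ and $\mathbb E\hat u_t^2\le1/p$. The inequality $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$ gives

$$\frac{\mathbb E\ln W_{T+1}}{\eta}\ge\sum_tu_t-\frac R2-2RL\ln4\ge G-Y_0-4LR .$$

The expected gain is $Y_0+\mathbb E\sum_tq_t\hat u_t$, and $4^{-L}/\eta\le2\cdot2^{-L}$. ∎

### A.2. Proof of Lemma 2.1

*First inequality.* Take an efficient environment and give the incumbent gain $0$. A learner attaining $F_g(R)$ can then be run as a trader. Its expected profit is at least $\mathbb E(V_g-R)_+-F_g(R)$, and at most $0$.

*Second inequality.* We may assume $R_*\le T$, since otherwise the fee is zero. Put

$$\psi=\sum_gH_g(R_g)+\frac{cT^2}{R_*^2}+2^{-L},\qquad\Phi(\theta)=\max\Big\{Y_0,\max_g(V_g-\theta R_g)\Big\}.$$

Fix a prior $\nu$ on sequences with binary losses. By the minimax theorem, it suffices to find a learner whose expected profit under $\nu$ is at least $\mathbb E\Phi(8L)-5L\psi$.

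For $s\ge1$, let $\mathcal L_s$ be a deterministic learner maximizing $\mathbb E[\text{gain}-s\cdot\text{spending}]$. Let $U_s$ be the maximum, which no randomized learner exceeds. Write $b_t$ for the actions of $\mathcal L_s$ and $G_s$ for its total gain.

**Step 1: the residual is efficient.** Consider the environment with the same contexts and with gains

$$y'_t(a)=\frac{y_t(a)-y_t(b_t)}{2s}\in\Big[-\frac12,\frac12\Big].$$

Run any trader for this environment alongside $\mathcal L_s$. Answer each of its purchases by buying both the requested action and $b_t$. Play its action, or play $b_t$ when it abstains. The run of $\mathcal L_s$ is unaffected.

This adds $2s$ times the trader's gain, and at most twice its spending. The objective therefore rises by at least $2s$ times the trader's expected profit. By optimality of $\mathcal L_s$, that profit is at most $0$, so the residual is efficient.

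The value of $\Pi_g$ in the residual is $(V_g-G_s)/(2s)$. Hence

$$\mathbb E(V_g-G_s-2sR_g)_+\le2sH_g(R_g). \tag{2}$$

**Step 2: the incumbent.** Pass the actions of $\mathcal L_s$ through Lemma A.1 with $R=R_*$. This also cannot improve the objective, so

$$\mathbb EG_s\ge\mathbb E\max\{Y_0,G_s-4LR_*\}-2\cdot2^{-L}-\frac{2scT^2}{R_*^2}. \tag{3}$$

On every sequence,

$$\Phi(2s+4L)\le\max\{Y_0,G_s-4LR_*\}+\sum_g(V_g-G_s-2sR_g)_+ .$$

With (2) and (3), this gives

$$\mathbb EG_s\ge\mathbb E\Phi(2s+4L)-2s\psi. \tag{4}$$

**Step 3: the spending.** Evaluating $\mathcal L_{2s}$ with multiplier $s$ gives $U_s\ge\frac12(\mathbb EG_{2s}+U_{2s})$. Iterating $J=2L$ times,

$$U_1\ge\sum_{j=1}^J2^{-j}\,\mathbb EG_{2^j}+2^{-J}U_{2^J}.$$

Always playing the incumbent shows that $U_{2^J}\ge\mathbb EY_0\ge\mathbb E\Phi(0)-T$. Now substitute (4). The function $\Phi$ is convex and non-increasing, the weights sum to one, and $\sum_{j=1}^J2^{-j}(2^{j+1}+4L)\le8L$. Therefore

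$$U_1\ge\mathbb E\Phi(8L)-4L\psi-4^{-L}T\ge\mathbb E\Phi(8L)-5L\psi .\qquad∎$$

### A.3. Proof of Lemma 2.2

We use a standard change of measure. Suppose three environments differ only in that certain independent $\pm\frac12$ gains have mean $0$, $+\epsilon$ or $-\epsilon$, where $\epsilon\le\frac14$. Let $P_0,P_+,P_-$ be the laws of the learner's history, and let $B$ count purchases of those gains. The chain rule gives $\mathrm{KL}(P_0\|P_\pm)\le4\epsilon^2\mathbb E_0B$. Pinsker's inequality and the triangle inequality then give

$$\mathrm{TV}(P_+,P_-)\le2\epsilon\sqrt{2\,\mathbb E_0B}. \tag{5}$$

Fix a learner attaining the fee. Repeat one context at which every $\Pi_g$ uses $w_g$ actions. Under $P_0$, the incumbent has gain $0$ and all other gains are independent and uniform on $\{\pm\frac12\}$. The learner's expected spending under $P_0$ is at most $r$.

Take $g$ with $R_g\le T/32$, and one of its $w_g$ actions $a$. Let $P_\pm$ give $a$ mean $\pm\epsilon$, where $\epsilon=8R_g/T$. Let $N$ count plays of $a$. The fee guarantee gives

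$$\epsilon\,\mathbb E_+N\ge\epsilon T-2R_g,\qquad\epsilon\,\mathbb E_-N\le r\le R_g .$$

Thus $\mathbb E_+N\ge3T/4$ and $\mathbb E_-N\le T/8$, so $\mathrm{TV}(P_+,P_-)\ge\frac12$. By (5), action $a$ is bought at least $1/(32\epsilon^2)=T^2/(2048R_g^2)$ times in expectation under $P_0$. Sum over $a$ and $g$. ∎

### A.4. Proof of Theorem 2.1

If $R_*>T/32$, the fee in the conclusion is zero. Otherwise apply Lemma 2.2 to the single class attaining $R_*$, which gives $cT^2/R_*^2\le2048r$. Since $\sum_gH_g(R_g)\le\sum_gF_g(R_g)\le r$, Lemma 2.1 finishes the proof. ∎

### A.5. Proof of Theorem 2.2

Choose any efficient environment for each $g$, and keep only its $g$-th context coordinate and the actions in $\mathcal A_g$. Draw these $M$ components independently. Give the incumbent and any remaining actions gain $0$.

The combined environment is efficient. Indeed, a trader's profit is at most the sum over $g$ of its gain on $\mathcal A_g$ minus its spending on $\mathcal A_g$. Given the other components, the $g$-th term is the profit of a trader in the $g$-th environment.

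Put $X_g=(V_g-R_g)_+$. Running the learner that attains the fee as a trader shows $\mathbb E\max_gX_g\le r$. In particular, $\mathbb P(\max_gX_g\le2r)\ge\frac12$.

We now use the threshold argument familiar from prophet inequalities. The events that $X_g$ alone exceeds $2r$ are disjoint. By independence and $r\le R_g$,

$$r\ge\frac12\sum_g\mathbb E\big[X_g\mathbb I\{X_g>2r\}\big]\ge\frac12\sum_g\mathbb E(V_g-3R_g)_+ .$$

The environments were arbitrary, so $\sum_gH_g(3R_g)\le2r$.

If $R_g>T/32$, then $F_g(32LR_g)=0$. Otherwise Lemma 2.1, applied to $\Pi_g$ alone, gives

$$F_g(32LR_g)\le5L\Big(H_g(3R_g)+\frac{cT^2}{R_g^2}+2^{-L}\Big).$$

Sum over $g$, using Lemma 2.2 and $M2^{-L}\le1\le r$. ∎

## B. Proofs for Section 3

Fix one class and drop its index. Put $b=3L$, $m=8b^2$ and $A=160b^3$. We prove

$$H(AR)\le CL^2\,\frac{cvT^2}{R^2}+4\cdot2^{-L}. \tag{6}$$

Theorem 3.1 then follows from Lemma 2.1, because $v_g\ge1$ and $M\le2^L$. We may assume $R\le T$, since otherwise $H(AR)=0$.

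Fix an efficient environment. For an interval $I$, let $V(I)$ be the value of the class on $I$, and put

$$\rho(I)=R\sqrt{|I|/T},\qquad X(I)=\big(V(I)-A\rho(I)\big)_+ .$$

If $|I|<m$, then $V(I)\le\sqrt{m|I|}\le A\rho(I)$, so $X(I)=0$. We may therefore assume $m\le T$.

**Step 1: one interval.** Let $|I|\ge m$. Split $I$ into $m$ consecutive windows $I_i$ of nearly equal length. Each has length at most $2|I|/m$, so

$$\rho(I_i)\le\bar\rho:=\frac{\rho(I)}{2b}.$$

On each window, take the median of $k=28L+1$ independent appraisals with $p=T/R^2$. One appraisal errs by more than $2\bar\rho$ with probability at most $\frac14$, by Chebyshev's inequality. By Hoeffding's inequality, the median does so with probability at most $e^{-k/8}\le\delta:=2^{-5L}$. Call this a *failure*. The expected cost of all appraisals on $I$ is at most $a=kcvp|I|$.

Set the hit threshold to $(2m+2)\bar\rho$. Without failures, hits have $V(I_i)\ge2m\bar\rho$, and other windows have $V(I_i)\le(2m+4)\bar\rho$.

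**Step 2: late hits carry little value.** Let $q_j$ be the probability of at least $j$ hits. Let $W_j$ be the sum of $V(I_i)_+$ over all hits except the first $j$.

Consider Algorithm 1 with parameter $j$. Given the sequence and the appraisals, each learner it starts has expected profit at least $V(I_i)_+-\bar\rho$, by the assumption on $F^{(n)}(0)$. It starts at most $m$ learners, and only if $j$ hits occur. Efficiency therefore gives

$$\mathbb EW_j\le m\bar\rho\,q_j+a .$$

If there are $j+1$ hits and no failure, then $W_j\ge2m\bar\rho$. Hence

$$\mathbb EW_j\ge2m\bar\rho\,(q_{j+1}-m\delta).$$

Combining the first inequality at $j+1$ with the second at $j$,

$$\mathbb EW_{j+1}\le\tfrac12\mathbb EW_j+a+m^2\bar\rho\delta .$$

Since $W_0\le|I|$, we obtain

$$\mathbb EW_b\le2^{-b}|I|+2a+2m^2\bar\rho\delta. \tag{7}$$

**Step 3: early hits pass to a finer scale.** We have $V(I)\le\sum_iV(I_i)$. Bound each of the first $b$ hits by $A\bar\rho+X(I_i)$. Without failures,

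$$V(I)\le\big(m(2m+4)+bA\big)\bar\rho+\sum_iX(I_i)+W_b .$$

Since $m(2m+4)\le bA$, the first term is at most $2bA\bar\rho=A\rho(I)$. After a failure we use $X(I)\le|I|$. With (7), this gives

$$\mathbb EX(I)\le\sum_i\mathbb EX(I_i)+\big(2kcvp+2^{-b}+m\delta\big)|I|+2m^2\bar\rho\delta .$$

**Step 4: summation.** Apply this recursively, starting from $\{1,\dots,T\}$. At most $T$ intervals are split, on at most $L$ levels, so their lengths sum to at most $LT$. As $\bar\rho\le T$,

$$\mathbb E(V-AR)_+\le2kL\,\frac{cvT^2}{R^2}+LT(2^{-b}+m\delta)+2m^2T^2\delta .$$

Each of $L$, $m$ and $T$ is at most $2^L$, so the last two terms total at most $4\cdot2^{-L}$. This proves (6). ∎

## C. Proofs for Section 4

### C.1. Proof of Lemma 4.1

We prove the guarantee for every $p>0$, by induction on height. If $p\ge1$, the answer is exact and uses at most $wn$ observations. If $p<2^{-L}$, the squared error is at most $n^2\le n/p$. Assume $2^{-L}\le p<1$.

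*Leaf.* The estimate is unbiased, has variance at most $n/p$, and uses $pn$ observations in expectation.

*Decision node.* The value is the maximum of the children's values. One appraisal errs by more than $\sqrt{n/(2p)}$ with probability at most $\frac14$. There are at most $2^L$ children, so some median does so with probability at most $2^{-4L}$. The mean squared error is at most

$$\frac n{2p}+n^22^{-4L}\le\frac np .$$

The expected number of observations is at most $8(28L+1)\,pn\sum_iv_i$.

*Context node.* Let child $i$ receive $n_i$ rounds. The value is the sum of the children's values on their own rounds. The expectations of the corrections telescope, and the appraisal with parameter $2^Lp'\ge1$ is exact. The output is therefore unbiased.

The difference at level $j$ has second moment at most $6n_i/(2^jp')$. The corresponding correction thus has variance at most $6n_i/p'$. All terms are independent, so the total variance is at most $(6L+1)n/p'=n/p$. The expected number of observations is at most $(1+\frac32L)\,p'n\max_iv_i$.

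Thus $v$ obeys the recursion for $w$, up to a factor $CL^2$ per level. ∎

### C.2. Proof of Theorem 4.1

**Upper bound.** Put $\kappa_h=(C_0L^4)^{h+1}$, where $C_0$ is a sufficiently large constant. We show by induction that a node of height $h$ satisfies

$$F^{(n)}(0)\le\kappa_h\,\mathfrak B(n)\qquad\text{for all }n\le T. \tag{8}$$

*Leaf.* The claim is trivial if $\mathfrak B(n)\ge n$. Otherwise use Lemma A.1 with horizon $n$ and $R=\mathfrak B(n)$. As $cn^2\le R^3$, the regret is at most $4LR+2+2R\le8LR$.

*Context node.* A guarantee for a given horizon also holds on every prefix, since we can pad the sequence with zero gains. Run each child's learner on its own rounds, restarting on blocks of lengths $1,2,4,\dots$. The regret is at most $4\kappa_{h-1}\sum_i\mathfrak B_i(n_i)$. By Hölder's inequality, this is at most $4\kappa_{h-1}\mathfrak B(n)$.

*Decision node.* Put $R=\kappa_{h-1}\mathfrak B(n)$. For every child $i$ and every $k\le n$,

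$$F_i^{(k)}(0)\le\kappa_{h-1}\mathfrak B(k)\le R\sqrt{k/n}.$$

Lemma 4.1 gives $\sum_iv_i\le\kappa_{h-1}w$. Since $R^3\ge\kappa_{h-1}cwn^2$, we have $\sum_icv_in^2/R^2\le R$. Apply Theorem 3.1 to the children, with horizon $n$. It gives

$$F^{(n)}(0)\le CL^4R+CL^3(1+R)\le\kappa_h\,\mathfrak B(n).$$

This proves (8). Without an incumbent, use any fixed action as one.

**Lower bound.** Descend from the root as follows. At a context node, enter every child. At a decision node, stop if $\lambda=w$, and otherwise enter a child with the largest $\lambda$. The stopping nodes form a set $\mathcal U$ with $\sum_{u\in\mathcal U}w_u=\lambda$.

For each $u\in\mathcal U$, choose a context $x_u$ that leads toward $u$ and selects widest children below $u$. It makes a set $S_u$ of $w_u\ge2$ leaves reachable below $u$. The lowest common ancestor of two nodes of $\mathcal U$ is a context node. Hence the contexts $x_u$ are distinct, and every assignment $x_u\mapsto a_u\in S_u$ is realized by a policy.

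Independently for each $u$, draw $J_u$ uniformly from $S_u$ and $\sigma_u$ uniformly from $\{-1,0,1\}$. Contexts are i.i.d., with $\mathbb P(x_u)=w_u/\lambda$. Gains are independent and equal to $\pm\frac12$. In context $x_u$, action $J_u$ has mean $\sigma_u\epsilon$. Every other action, including any incumbent, has mean $0$.

Some policy plays $J_u$ at $x_u$ exactly when $\sigma_u=1$. Its expected gain is $\epsilon T/3$, and no learner has a larger expected gain.

Let $B_u$ count purchases of $J_u$ in context $x_u$. The current context is independent of the past. Applying (5) to the probability that the learner would play $J_u$ at $x_u$, its expected gain is at most

$$\frac{\epsilon T}3\sum_u\mathbb P(x_u)\cdot2\epsilon\sqrt{2\,\mathbb E[B_u\mid\sigma_u=0]}. \tag{9}$$

Let $\beta_u$ be the expected number of all purchases in context $x_u$, and let $\beta=\sum_u\beta_u$. Given $\sigma_u=0$, the history is independent of $J_u$. Thus $\mathbb E[B_u\mid\sigma_u=0]\le3\beta_u/w_u$. By Jensen's inequality, (9) is at most

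$$\frac{\epsilon T}3\cdot2\epsilon\sqrt{6\beta/\lambda}.$$

If $\beta\le\lambda/(96\epsilon^2)$, the regret is at least $\epsilon T/6$. Otherwise it is at least $c\lambda/(96\epsilon^2)$. For $c>0$, take $\epsilon=\frac14(c\lambda/T)^{1/3}\le\frac14$. This gives regret at least $\frac1{24}(c\lambda)^{1/3}T^{2/3}$.

For the second term, descend according to $D$ instead, stopping at decision nodes with $D=1$. This yields $D$ nodes. Use uniform contexts, so that $\mathbb E[B_u\mid\sigma_u=0]\le T/D$. With $\epsilon=\frac16\sqrt{D/T}$, bound (9) gives regret at least $\sqrt{DT}/36$.

The larger of the two bounds is at least $\mathfrak B/60$. Some fixed choice of the $J_u$ and $\sigma_u$ attains it, and for that choice the rounds are i.i.d. ∎

### C.3. Proof of Theorem 4.2

For (a), apply Theorem 3.1 with $\kappa_hR_g$ in place of $R_g$. Its hypothesis follows from (8), and Lemma 4.1 gives $v_g\le\kappa_hw_g$. The fee at handicaps $CL^4\kappa_hR_g$ is therefore at most $CL^3(1+r)$. The claim follows from $1\le r\le R_g$.

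For (b), the lower bound of Appendix C.2 is unaffected by extra actions of mean zero, so $R_g\ge\mathfrak B_g/60$. The assumed learner also shows that $F(R_1,\dots,R_M)\le r$, so Lemma 2.2 applies. ∎

### C.4. Proof of Proposition 4.1

The adversary removes a signal after a fixed number of plays, a device also used by Bacchiocchi et al. (2026).

Each round draws one uniform segment, shared by all vendors. Each of the $Kd$ vendor–segment pairs $e$ has an independent uniform sign $\sigma_e$. The pair is *live* until its actions have been played $k=\lceil2T/(Kd)\rceil$ times in its segment. While it is live, its two actions have means $\sigma_e\epsilon$ and $-\sigma_e\epsilon$ in that segment. All other means are $0$. Gains are $\pm\frac12$ and independent given their means.

At most $T/k\le Kd/2$ pairs ever cease to be live. A uniformly random vendor, configured according to the signs, therefore has expected gain at least $\epsilon T/2$.

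Let $N_e\in[-k,k]$ be the signed count of live plays of $e$ in its segment, and let $B_e$ count purchases of its actions. For $\epsilon\le\frac14$, each purchase contributes at most $16\epsilon^2$ to the divergence between the two values of $\sigma_e$. Averaging Pinsker's inequality over both directions gives

$$\mathbb E[\sigma_eN_e]\le k\epsilon\sqrt{8\,\mathbb EB_e}.$$

Put $\beta=\sum_e\mathbb EB_e$. Since $k\le3T/(Kd)$, the learner's expected gain is

$$\epsilon\sum_e\mathbb E[\sigma_eN_e]\le3\epsilon^2T\sqrt{\frac{8\beta}{Kd}}.$$

Its regret is thus at least

$$\frac{\epsilon T}2-3\epsilon^2T\sqrt{\frac{8\beta}{Kd}}+c\beta\ \ge\ \frac{\epsilon T}2-\frac{18\epsilon^4T^2}{cKd}.$$

With $\epsilon=\frac14(cKd/T)^{1/3}$, the right side equals $\frac7{128}(cKd)^{1/3}T^{2/3}$, which exceeds $\frac1{20}(cKd)^{1/3}T^{2/3}$. ∎
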